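\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\h}{\widehat}
\newcommand{\til}{\widetilde}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}

\title{Nonparanormal Graph Quilting at the Minimax Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Quilting asks for the conditional dependence graph of $p$ variables that are recorded in overlapping blocks, so that many pairs are never seen together. For nonparanormal data, Chang, Zheng, Dasarathy and Allen showed how to recover the observed edges and a superset of the unobserved ones. Their sample size is quadratic in the degree of a surrogate graph, and that degree can be of order $p$ when the true graph has degree three. We give a polynomial-time rank-based procedure that reaches both targets with $O(x^{-\gamma}\log p)$ samples per block, where $x$ is the margin in the relevant population condition. It needs neither incoherence nor a sparse surrogate. If neighborhoods in the true graph grow at rate $b$ and the precision matrix has condition number $\kappa$, then
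\[
\gamma=\max\Big\{2,\ 1+\frac{\log b}{2\log(1/q)}\Big\},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
For every $\kappa>1$ and integer $b\ge2$ we prove a matching lower bound for both targets, using only two blocks of Gaussian data. The parametric sample size $x^{-2}\log p$ is therefore attainable exactly when $bq^2\le1$.
\end{abstract}

\section{Introduction}

Graphical models are widely used to describe functional connectivity among neurons. In calcium imaging, a volume of tissue is often scanned one layer at a time, and only neighboring layers share neurons. Many correlations then cannot be estimated, although the graph of interest conditions on the whole population. \citet{vinci} called this the Graph Quilting problem.

Several solutions have been proposed. \citet{vinci} work with a surrogate precision matrix, the inverse of the maximum determinant (MAD$_{\rm GQ}$) completion of the observed covariances. When the surrogate is close enough to the true precision matrix, thresholding it gives the edges between jointly observed nodes, and its Schur complements give a superset of the other edges. \citet{lowrank} impute the missing covariances under a low-rank model. More recently, \citet{keret} used mixed-integer programming to estimate an equivalence class of graphs under a faithfulness condition.

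The closest work to ours is \citet{chang}, who extend the MAD$_{\rm GQ}$ guarantees to the nonparanormal model of \citet{npn}. Under an incoherence condition, and up to conditioning factors, they require block $k$, with $p_k$ nodes, to have
\begin{equation}\label{eq:old}
n_k\gtrsim(\varepsilon^{-2}+\til d^{\,2})\log p_k
\qquad\text{and}\qquad
n_k\gtrsim\psi^{-2}\min\{p+\til s,\til d^{\,2}\}\log p_k
\end{equation}
samples for the observed edges and for the superset, respectively. Here $\varepsilon$ is the margin between signal and distortion, and $\til d$ and $\til s$ are the degree and the number of off-diagonal nonzeros of the surrogate. The quantity $\psi$ is at most the smallest nonzero off-diagonal magnitude in any of the Schur complements. Marginalization creates many small entries, so $\til d$ can be huge and $\psi$ tiny. For a ladder graph, \eqref{eq:old} asks for order $p^2\log p$ samples for the first task and exponentially many for the second.

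In this paper, we determine how many samples the two tasks need in terms of the true graph. The answer is logarithmic in $p$ and polynomial in the inverse margin, with an exponent that leaves the parametric value $2$ at an explicit threshold.

Our upper bound draws on CLIME \citep{clime}, debiasing \citep{jankova,ren}, concentration of rank correlations \citep{rocket,wegkamp}, and polynomial approximation of inverses \citep{demko}. An analogous transition is known for a regression coefficient under an abstract approximate sparsity assumption \citep{bradic}. We identify the approximate sparsity that quilting produces and show that its worst case really occurs. The mixture priors of \citet{ren} and \citet{bradic} do not show this by themselves, since they use nodes of unbounded degree. We realize such a prior as the marginal of a bounded-degree network whose wiring is invisible in the affected block.

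Section~\ref{sec:meth} describes the procedure, and Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:ex} works out the ladder example, and Section~\ref{sec:disc} discusses what remains open. Proofs are in the Appendix.

\section{Nonparanormal Graph Quilting}\label{sec:meth}

\subsection{Problem Set-up}

\begin{definition}
We write $X\sim\mathrm{NPN}_p(f,\Sigma)$ if $(f_1(X_1),\dots,f_p(X_p))^\top\sim\mathcal N(0,\Sigma)$, where the $f_j$ are monotone and $\Sigma$ is a positive definite correlation matrix.
\end{definition}

We take the $f_j$ to be increasing, since changing their signs does not affect the graph. Let $\Theta=\Sigma^{-1}$ and $E=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$. The blocks $V_1,\dots,V_K$ cover $[p]$ and have sizes $p_k\ge2$. Independently for each $k$, we observe $n_k$ independent copies of $X_{V_k}$. Put $O=\bigcup_kV_k\times V_k$, $E_O=E\cap O$, and $\lambda_k=\sqrt{(\log p_k)/n_k}$. Let $M$ be the largest number of blocks that share a pair of distinct nodes.

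For $A\subset[p]$, the marginal precision matrix is $\Omega^A=(\Sigma_{A,A})^{-1}$. We pad it with zeros when needed and set $\Omega^\emptyset=0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\row{\cdot}$ is the largest absolute row sum. A subscript $O$ sets the entries outside $O$ to zero.

The MAD$_{\rm GQ}$ surrogate is
\begin{equation}\label{eq:mad}
\til\Theta=\operatorname*{arg\,max}_{\Theta'\succ0,\ \Theta'_{O^c}=0}\ \log\det\Theta'-\langle\Sigma_O,\Theta'\rangle .
\end{equation}
It is the unique feasible matrix whose inverse $\til\Sigma$ agrees with $\Sigma$ on $O$. In particular, its Schur complement onto $V_k$ is $\Omega^{V_k}$.

\subsection{A Debiased Blockwise Method}

Let $S_k=V_k\cap(V_1\cup\dots\cup V_{k-1})$ and define
\begin{equation}\label{eq:bar}
\bar\Theta=\sum_{k=1}^K\big(\Omega^{V_k}-\Omega^{S_k}\big).
\end{equation}
We call the pattern \emph{decomposable} if the blocks are ordered so that each $S_k$, $k\ge2$, lies in a single earlier block. This covers all two-block patterns and all sequences of overlapping layers. For such patterns $\bar\Theta=\til\Theta$, a classical fact \citep{lauritzen} whose short proof is recalled in Appendix~\ref{app:alg}. It therefore suffices to estimate entries of marginal precision matrices, each from one block.

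Within a block, let $\h\Sigma$ be either $\sin(\frac\pi2\h\tau)$ or $2\sin(\frac\pi6\h\rho)$, applied entrywise to the matrix of Kendall's tau or Spearman's rho statistics \citep{skeptic}.

\paragraph{Algorithm 1 (DBgq-NPN).} The tuning parameters are $C_0$ and $\tau_1,\tau_2,\tau_3$.
\begin{enumerate}
\item For each $k$, each $A\in\{V_k,S_k\}$ and each $i\in A$, use the matrix $\h\Sigma$ of block $k$ to solve the linear program
\[
\h v_i\in\arg\min\{\|v\|_1:\ v\in\mathbb R^A,\ \|\h\Sigma_{A,A}v-e_i\|_\infty\le C_0\lambda_k\}.
\]
Set $\h v_i=0$ if the program is infeasible.
\item Debias by setting $\h\Omega^A_{ij}=e_j^\top\h v_i+e_i^\top\h v_j-\h v_i^\top\h\Sigma_{A,A}\h v_j$.
\item Form $\h\Theta=\sum_k(\h\Omega^{V_k}-\h\Omega^{S_k})$ and return $\h E_O=\{(i,j)\in O:i\ne j,\ |\h\Theta_{ij}|>\tau_1\}$.
\item Let $\h W$ contain the nodes $i$ for which every block $V_k\ni i$ has some $j\ne i$ with $\tau_2\le|\h\Omega^{V_k}_{ij}|\le\tau_3$. Return $\h E_{O^c}=O^c\cap(\h W\times\h W)$.
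\end{enumerate}

\section{Edge Recovery of DBgq-NPN}\label{sec:theory}

Throughout, $\nu>0$ is a lower bound on $|\Theta_{ij}|$ over $E_O$. We first specify the target in $O^c$.

\begin{definition}[Candidate superset]
Node $i$ is \emph{distorted} in a block $V_k\ni i$ if $\Omega^{V_k}_{ij}\ne\Theta_{ij}$ for some $j\in V_k\setminus\{i\}$. Let $W$ be the set of nodes that are distorted in all of their blocks, and let $\cS=O^c\cap(W\times W)$.
\end{definition}

This is the set that \citet{chang} recover. Their proof selects the nodes that have, in each of their blocks, an off-diagonal entry with $0<|\Omega^{V_k}_{ij}|<\nu$. An undistorted row has no such entry, and their Assumptions 1 and 3 supply one in every distorted row. They identify $\cS$ with the minimal superset of unobserved edges through the population theory of \citet{vinci}. That identification does not involve the estimator, and our proofs do not use it.

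\begin{assump}[Conditioning]\label{a:cond}
For some $\kappa>1$ and some positive diagonal matrix $D$, the eigenvalues of $D\Theta D$ lie in $[1,\kappa]$.
\end{assump}
\noindent This holds whenever $\Theta$ has condition number at most $\kappa$. It implies $\|\Theta\|_\infty\le\kappa$, so we take $\nu\le\kappa$.

\begin{assump}[Neighborhood growth]\label{a:growth}
For some $g,b\ge1$ and all integers $r\ge0$, every ball of radius $r$ in the true graph has at most $gb^r$ nodes.
\end{assump}
\noindent Every graph of maximum degree $d\ge3$ qualifies, with $g=3$ and $b=d-1$. For spatial networks with polynomial growth, any $b>1$ works with a suitable $g$.

\begin{assump}[Weak distortion]\label{a:weak}
$|\bar\Theta_{ij}-\Theta_{ij}|\le\delta$ for all off-diagonal $(i,j)\in O$, and $\varepsilon:=\nu/2-\delta>0$.
\end{assump}
\noindent For decomposable patterns, this is exactly Assumption 1 of \citet{chang}. For other patterns it concerns a different surrogate, and Theorem~\ref{thm:general} treats the original one.

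\begin{assump}[Visible distortion]\label{a:vis}
For some $\psi_*\in(0,\nu/2]$, every $i\in W$ and every block $V_k\ni i$ admit a node $j\in V_k\setminus\{i\}$ with $\psi_*\le|\Omega^{V_k}_{ij}|\le\nu-\psi_*$.
\end{assump}
\noindent Assumptions 1 and 3 of \citet{chang} imply this with $\psi_*=\psi$. We need only one visible entry per row, so $\psi_*$ can be exponentially larger than $\psi$.

Our bounds are expressed through
\begin{equation}\label{eq:gamma}
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\beta=\frac{\log b}{2\log(1/q)},\qquad
\gamma=\max\{2,1+\beta\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:cond} and \ref{a:growth} hold, and let the block pattern be arbitrary. There are constants $C_0=C_0(\kappa)$ and $C=C(\kappa,g,b)$ for which Algorithm 1 has each of the following guarantees with probability at least $1-\sum_kp_k^{-10}$.
\begin{itemize}
\item \textbf{\emph{Exact recovery in $O$.}} If Assumption \ref{a:weak} holds, $\tau_1=\nu/2$, and
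\[
n_k\ge C\,(M/\varepsilon)^{\gamma}\log p_k\quad\text{for all }k,
\]
then $\h E_O=E_O$.
\item \textbf{\emph{Superset recovery in $O^c$.}} If Assumption \ref{a:vis} holds, $\tau_2=\psi_*/2$, $\tau_3=\nu-\psi_*/2$, and
\[
n_k\ge C\,\psi_*^{-\gamma}\log p_k\quad\text{for all }k,
\]
then $\h E_{O^c}=\cS$.
\end{itemize}
\end{theorem}

Unlike \eqref{eq:old}, these conditions involve neither $\til d$, $\til s$ nor an incoherence parameter. The algorithm does not need to know $g$ or $b$, and $M\le2$ when only consecutive layers overlap. The next result shows that both sample sizes have the optimal order in the margin and in $p$.

\begin{theorem}\label{thm:lower}
Fix $\kappa>1$, an integer $b\ge2$, $g\ge240$, and $0<\nu\le\nu_0$, where $\nu_0=\nu_0(\kappa,b)>0$ is small enough. Consider either of the following tasks:
\begin{enumerate}
\item[(i)] recovering $E_O$ under Assumptions \ref{a:cond}, \ref{a:growth} and \ref{a:weak}, with $\varepsilon=x$;
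\item[(ii)] recovering $\cS$ under Assumptions \ref{a:cond}, \ref{a:growth} and \ref{a:vis}, with $\psi_*=x$.
\end{enumerate}
There are $c,x_0>0$, depending only on $(\kappa,b,\nu)$, such that for all $0<x\le x_0$ and $p\ge x^{-5\gamma}$ some pattern of two overlapping blocks has the following property. If
\[
n_1\le c\,x^{-\gamma}\log p,
\]
then, however large $n_2$ is, every estimator errs with probability at least $1/3$ on some Gaussian model that satisfies the assumptions of the task and has maximum degree at most $2b$.
\end{theorem}

In this regime the minimax sample size is thus of order $x^{-\gamma}\log p$. It is parametric if and only if $bq^2\le1$, and unknown marginal transformations cost only a constant factor. Theorem~\ref{thm:main} also gives the parametric sample size for networks of polynomial growth, whatever $\kappa$ is.

Over all graphs of maximum degree $d\ge4$, the optimal exponent lies between the values of $\gamma$ at $b=\lfloor d/2\rfloor$ and at $b=d-1$. Both are asymptotic to $\log d/(2\log(1/q))$ as $d\to\infty$. In particular, one cannot simply replace $\til d$ by $d$ in \eqref{eq:old} and obtain a bound valid over this class.

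Finally, we return to the MAD$_{\rm GQ}$ distortion for patterns that need not be decomposable. On symmetric matrices supported in $O$, define $\cL(\Delta)=(\til\Sigma\Delta\til\Sigma)_O$. Let $\kappa_O\ge1$ bound $\row{\til\Sigma}$ and the operator norms of $\cL^{-1}$ with respect to both $\|\cdot\|_\infty$ and $\row{\cdot}$. For example, if $\row{\til\Sigma-I}\le1/3$, a Neumann series gives $\kappa_O=9/2$ for every pattern.

\begin{theorem}\label{thm:general}
Let the pattern be arbitrary, and let Assumption \ref{a:weak} hold with $\til\Theta$ in place of $\bar\Theta$. Choose $t>0$ such that
\begin{equation}\label{eq:t}
\max_i\sum_{j:(i,j)\in O}\min\{|\Sigma_{ij}|,t\}\le\frac1{8\kappa_O^5}.
\end{equation}
If $n_k\ge C(\kappa_O^2\varepsilon^{-2}+t^{-2})\log p_k$ for all $k$, with $C$ a universal constant, then Algorithm 2 in Appendix~\ref{app:alg} recovers $E_O$ with probability at least $1-\sum_kp_k^{-10}$. Under Assumptions \ref{a:cond} and \ref{a:growth} with $bq^2<1$, the number $t$ can be chosen to depend only on $(\kappa,g,b,\kappa_O)$.
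\end{theorem}

\section{Ladder Network Example}\label{sec:ex}

Let $A$ and $B$ have $l\ge4$ nodes each. Form two blocks by adding one shared, isolated node to each, so that $p=2l+1$. Before standardization, let the precision matrix on $A\cup B$ be
\[
\begin{pmatrix}\Lambda&-I/10\\-I/10&\Lambda\end{pmatrix},
\]
where $\Lambda$ is tridiagonal with diagonal $1$ and off-diagonal $-1/4$. The graph is a ladder whose rungs are unobserved. Both marginal precision matrices equal $\Lambda-\Lambda^{-1}/100$. The Neumann series gives $0<(\Lambda^{-1})_{ij}\le2^{1-|i-j|}$, and $(\Lambda^{-1})_{ij}\ge1/16$ when $|i-j|=2$. Standardization multiplies each entry by a factor in $[1,5/2]$.

Our assumptions hold with $\kappa=4$, $g=4$, $b=2$, $\nu=1/4$, $\delta=1/20$ and $\psi_*=1/1600$. Theorem~\ref{thm:main} therefore gives both recoveries from $O(\log p)$ samples. On the other hand, $\til d=l$ and $\psi=O(2^{-l})$. The two conditions in \eqref{eq:old} thus ask for $\Omega(p^2\log p)$ and $\Omega(2^p)$ samples.

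\section{Discussion}\label{sec:disc}

We have shown that a dense surrogate does not prevent Graph Quilting in high dimensions. The sample size is governed by the competition between the growth of neighborhoods and the decay of dependence along paths outside a block.

Our optimality statement is a worst-case one, and our assumptions concern $\Theta$ where the earlier ones concern $\til\Theta$. For a particular model with a sparse, incoherent surrogate, \eqref{eq:old} can still be smaller than our bound. Two questions remain open. One is the exact exponent for a given maximum degree, as opposed to a given growth rate. The other is whether, for nondecomposable patterns, weak MAD$_{\rm GQ}$ distortion permits recovery of $E_O$ at the rate of Theorem~\ref{thm:main} without a stability constant such as $\kappa_O$.

\appendix

\section{Algorithmic Details}\label{app:alg}

\paragraph{The two surrogates.} Generate a vector $Y$ block by block, drawing $Y_{V_k\setminus S_k}$ from its conditional law under $\mathcal N(0,\Sigma)$ given the coordinates in $S_k$. The density of $Y$ is the product over $k$ of the $V_k$-marginal density divided by the $S_k$-marginal density. Hence its precision matrix is $\bar\Theta$, which is positive definite and supported in $O$. If the pattern is decomposable, induction on $k$ shows that $Y_{S_k}$, and therefore $Y_{V_k}$, has the same law as under $\mathcal N(0,\Sigma)$. Thus $(\bar\Theta^{-1})_O=\Sigma_O$, and $\bar\Theta=\til\Theta$.

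\paragraph{Algorithm 2.} Let $\mu=C_1\max_k\lambda_k$, where $C_1$ is a large universal constant.
\begin{enumerate}
\item For each $(i,j)\in O$, take $\h\Sigma_{ij}$ from the first block containing both nodes.
\item Soft-threshold the off-diagonal entries at level $\mu$, as in \citet{rothman}. Call the result $\check\Sigma_O$.
\item Solve \eqref{eq:mad} with $\check\Sigma_O$ in place of $\Sigma_O$. Return the off-diagonal pairs whose entries exceed $\nu/2$ in magnitude, or the empty set if there is no maximizer.
\end{enumerate}

\section{Proofs}

The constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{thm:main}}

For nonempty $A\subset[p]$, let $\omega_i$ be the columns of $\Omega^A$, and put
\begin{equation}\label{eq:risk}
\cR_A(\lambda)=\max_{i\in A}\min_{v\in\mathbb R^A}\big\{(v-\omega_i)^\top\Sigma_{A,A}(v-\omega_i)+\lambda^2\|v\|_0\big\}.
\end{equation}
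We use the following two results, which are proved below.

\begin{theorem}\label{thm:entry}
Suppose $A\subset V_k$ and the eigenvalues of $\Sigma_{A,A}$ lie in $[1/\kappa,\kappa]$. There are $c,C,C_0>0$, depending only on $\kappa$, such that if $\lambda_k+\cR_A(\lambda_k)\le c$, then with probability at least $1-p_k^{-10}/2$,
\[
\|\h\Omega^A-\Omega^A\|_\infty\le C\big(\lambda_k+\cR_A(\lambda_k)\big).
\]
\end{theorem}

\begin{lemma}\label{lem:approx}
Under Assumptions \ref{a:cond} and \ref{a:growth}, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and for all $A$ and $0<\lambda\le1$,
\[
\cR_A(\lambda)\le(4\kappa^5+gb^2)\,\lambda^{2/(1+\beta)}.
\]
\end{lemma}

The lemma gives $\lambda+\cR_A(\lambda)\le C\lambda^{2/\gamma}$ for $\lambda\le1$. Let $0<x\le\kappa$, and suppose $n_k\ge Cx^{-\gamma}\log p_k$ for all $k$ with $C$ large. Theorem~\ref{thm:entry} and a union bound show that, with probability at least $1-\sum_kp_k^{-10}$, every matrix in Step 2 of Algorithm 1 has entrywise error less than $x$.

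For the first claim, take $x=\varepsilon/(2M)$. At most $2M$ terms of \eqref{eq:bar} contribute to an off-diagonal entry. Hence $|\h\Theta_{ij}-\Theta_{ij}|<\varepsilon+\delta=\nu/2$ for off-diagonal $(i,j)\in O$, and thresholding at $\nu/2$ gives $E_O$.

For the second claim, take $x=\psi_*/2$. If $i\in W$, the estimate of each entry supplied by Assumption~\ref{a:vis} lies in $[\tau_2,\tau_3]$, so $i\in\h W$. If $i\notin W$, there is a block in which every off-diagonal entry of row $i$ is zero or has magnitude at least $\nu$. The estimated magnitudes are then below $\tau_2$ or above $\tau_3$, so $i\notin\h W$. \qed

\subsection{Proof of Theorem \ref{thm:entry}}

Write $\Sigma,\h\Sigma,\Omega$ for the matrices indexed by $A$, and set $n=n_k$, $\lambda=\lambda_k$ and $\cR=\cR_A(\lambda)$. Constants depend only on $\kappa$. Taking $c$ small ensures $n\ge3$. The probabilistic input is the next lemma.

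\begin{lemma}\label{lem:rank}
For either rank correlation, $\h\Sigma-\Sigma=G+F$, where $\|F\|_\infty\le C\lambda^2$ with probability at least $1-p_k^{-10}/4$, and for all fixed vectors $u,v$ and all $t>0$,
\[
\mathbb P\Big(|u^\top Gv|>C\|u\|_2\|v\|_2\big(\sqrt{t/n}+t/n\big)\Big)\le2e^{-t}.
\]
\end{lemma}

\emph{Sparse comparison vectors.} Let $v_i$ attain the minimum in \eqref{eq:risk}, and let $s=\max\{1,\max_i\|v_i\|_0\}$. For small $c$,
\[
s\lambda^2\le\cR+\lambda^2\le c,\qquad \|v_i\|_2\le\kappa+\sqrt{\kappa\cR}\le2\kappa .
\]
Since $\Sigma_{jj}=1$, optimizing coordinate $j$ of $v_i$ lowers the quadratic term in \eqref{eq:risk} by $(\Sigma v_i-e_i)_j^2$. It raises the penalty by at most $\lambda^2$. Minimality therefore gives $\|\Sigma v_i-e_i\|_\infty\le\lambda$.

\emph{A good event.} With probability at least $1-p_k^{-10}/2$, we have $\|F\|_\infty\le C\lambda^2$ and
\begin{align}
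|u^\top Gv|&\le C\lambda&&\text{for all }u,v\in\{e_i,v_i:i\in A\},\label{eq:fixed}\\
|u^\top Gv|&\le C\sqrt s\,\lambda\|u\|_2\|v\|_2&&\text{for all $s$-sparse }u,v.\label{eq:unif}
\end{align}
For \eqref{eq:fixed}, use a union bound with $t=C\log p_k$. For \eqref{eq:unif}, take a $1/4$-net of the unit sphere on each support of size $s$. These nets have at most $(9p_k)^s$ points in total, and the supremum is at most twice the maximum over pairs of net points. Now use $t=Cs\log p_k$ and $s\lambda^2\le1$.

We work on this event. Since $\|v_i\|_1\le2\kappa\sqrt s$, choosing $C_0$ large gives
\begin{equation}\label{eq:feas}
\|\h\Sigma v_i-e_i\|_\infty\le C_0\lambda,\qquad
|v_i^\top(\h\Sigma-\Sigma)v_j|\le C(\lambda+s\lambda^2).
\end{equation}

\emph{The linear programs.} By \eqref{eq:feas}, $v_i$ is feasible. Thus $\|\h v_i\|_1\le\|v_i\|_1$, and $h_i=\h v_i-v_i$ satisfies
\[
\|h_i\|_1\le2\sqrt s\,\|h_i\|_2,\qquad \|\h\Sigma h_i\|_\infty\le2C_0\lambda .
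\]
Split $h_i$ into groups of $s$ coordinates, in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|h_i\|_2+\|h_i\|_1/\sqrt s\le3\|h_i\|_2$. By \eqref{eq:unif} and the bound on $F$, for small $c$,
\[
h_i^\top\h\Sigma h_i\ge\big(\kappa^{-1}-C\sqrt s\,\lambda-Cs\lambda^2\big)\|h_i\|_2^2\ge\|h_i\|_2^2/(2\kappa).
\]
The left side is at most $2C_0\lambda\|h_i\|_1\le4C_0\lambda\sqrt s\,\|h_i\|_2$. It follows that $\|h_i\|_1\le16\kappa C_0s\lambda$.

\emph{Debiasing.} Expanding Step 2 of the algorithm and using $\Sigma\omega_i=e_i$ gives
\[
\h\Omega_{ij}-\Omega_{ij}
=-(v_i-\omega_i)^\top\Sigma(v_j-\omega_j)-v_i^\top(\h\Sigma-\Sigma)v_j
+h_i^\top(e_j-\h\Sigma v_j)+h_j^\top(e_i-\h\Sigma\h v_i).
\]
The first term has magnitude at most $\cR$ by Cauchy--Schwarz. The second is bounded in \eqref{eq:feas}. Each of the last two has magnitude at most $16\kappa C_0^2s\lambda^2$. Since $s\lambda^2\le\cR+\lambda$, the theorem follows. \qed

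\subsection{Proof of Theorem \ref{thm:lower}}

We use blocks $V_1=A\cup I_0$ and $V_2=B\cup I_0$, where the three sets are disjoint and $I_0\ne\emptyset$ consists of isolated nodes that bring the total to $p$. Then $\bar\Theta=\Omega^A+\Omega^B+\Omega^{I_0}$. Permuting the labels within $A$ preserves all the assumptions and the law of the second block. We construct one model and two random relabelings of it that have different targets but nearly the same law on the first block.

Set $\eta=\sqrt{\nu/8}$ and $J=\lfloor p/8\rfloor$. A \emph{fresh} variable is a standard normal independent of everything constructed so far. A \emph{child} of a standard normal variable $U$ with coefficient $\alpha$ is $\alpha U+\sqrt{1-\alpha^2}\,\zeta$, where $\zeta$ is fresh noise. Adding a child with $\alpha\ne0$ adds one edge, with precision entry $-\alpha/(1-\alpha^2)$.

A \emph{twin pair} of correlation $m$ consists of two children in $A$, with coefficient $\sqrt m$, of a fresh node in $B$. Twins are nonadjacent, and their entry in $\Omega^A$ is $-m/(1-m^2)$. Let $\Gamma_m$ denote their covariance matrix. Let $\mathsf m(y)\in[0,1)$ solve $m/(1-m^2)=y$; this function is $1$-Lipschitz. Put $m=\mathsf m(\delta)$ with $\delta=\nu/2-x$ for task (i), and $m=0$ for task (ii).

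Steps 1--4 treat $\beta>1$, and Step 5 treats $\beta\le1$. Unless stated otherwise, implied constants depend on $(\kappa,b,\nu)$.

\paragraph{Step 1: a butterfly network.} Let $\theta=(\kappa-1)/(\kappa+1)$, so that $q+q^{-1}=2/\theta$. Fix a $b\times b$ orthogonal matrix $Q$ whose first column has all entries $b^{-1/2}$. For $L\ge1$, put $N=b^L$ and index $\mathbb R^N$ by words in $[b]^L$. Let $U_l$ act as $Q$ on the $l$th digit and as the identity on the others. Place in $B$ centered Gaussian vectors $Y_0,\dots,Y_L\in\mathbb R^N$ whose joint precision matrix has quadratic form
\begin{equation}\label{eq:form}
\sum_{l=0}^L\|y_l\|_2^2-\theta\sum_{l=1}^Ly_l^\top U_ly_{l-1}.
\end{equation}
The orthogonal substitution $y_l=U_l\cdots U_1z_l$ turns this into $N$ independent copies of one chain. The chain has a tridiagonal precision matrix with diagonal $1$ and off-diagonal $-\theta/2$, whose leading minor of size $j$ is
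\[
d_j=(\theta/2)^j\,\frac{q^{-j-1}-q^{j+1}}{q^{-1}-q}.
\]
By the cofactor formula, the correlation between the two ends of the chain is
\[
\varrho_L=\frac{(\theta/2)^L}{d_L}=q^L\,\frac{1-q^2}{1-q^{2L+2}}\in\big[(1-q^2)q^L,\ q^L\big].
\]
Let $R$ be the standardized coordinate of $Y_0$ with word $(1,\dots,1)$. Two properties follow: the coordinates of $Y_L$ are independent, and each has correlation $\varrho_L/\sqrt N$ with $R$. This independence is what conceals the wiring.

Choose the largest $L$ with $\varrho_L^2\ge64x/\nu^2$, and write $\varrho=\varrho_L$. Since $b=q^{-2\beta}$ and $p\ge x^{-5\gamma}$, for small $x$ we have
\begin{equation}\label{eq:scales}
L\ge1,\qquad\varrho^2\asymp x,\qquad N\asymp x^{-\beta},\qquad N^4\le J .
\end{equation}

\paragraph{Step 2: the remaining nodes.} For each $h\le J$, form a path $P_{h,1},\dots,P_{h,4}$ in which each variable after the first is a child of the previous one with coefficient $\eta$. The odd positions belong to $B$ and the even positions to $A$. For $h\le N$, let $P_{h,1}$ be the $h$th standardized coordinate of $Y_L$. For $h>N$, let it be fresh.

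Add one twin pair of correlation $m$, called the \emph{decoy}. Finally, add to $A$ a \emph{planted pair} $Z=(Z_1,Z_2)^\top$ with covariance $\Gamma_m$, defined as follows. In both cases $a=\operatorname{Cov}(Z,R)$.

For task (i), define
\[
\phi_m(y)=\frac12\Big(\frac1{1-m-y}-\frac1{1+m}\Big).
\]
Then $\phi_m(0)=\delta$, and $1/2\le\phi_m'\le1$ on $[0,2\nu]$ if $\nu_0$ is small. So $\phi_m(y)=\nu$ for some $y\in[\nu/2,2\nu]$. Set
\[
a=\sqrt{y/2}\,(1,-1)^\top,\qquad Z=aR+\zeta,\qquad\zeta\sim\mathcal N(0,\Gamma_m-aa^\top),
\]
with $\zeta$ independent of the rest. For $s\in[0,1]$, the off-diagonal entry of $(\Gamma_m-s\,aa^\top)^{-1}$ is $-\phi_m(sy)$. Taking $s=1$ shows that the planted pair is an edge with precision entry $-\nu$.

For task (ii), add a fresh node $R'$ to $B$ and set
\[
Z=\eta\,(R+R',\ R-R')^\top+\sqrt{1-2\eta^2}\,\zeta,\qquad a=\eta(1,1)^\top,
\]
with $\zeta\sim\mathcal N(0,I_2)$ independent of the rest. Also add to $B$ a child $R''$ of $Z_1$ with coefficient $\eta$. The planted pair is nonadjacent. So is the pair $(R,R')$, because the cross terms contributed by $Z_1$ and $Z_2$ cancel.

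By \eqref{eq:scales}, the construction uses at most $(L+1)N+4J+7<p$ nodes.

\paragraph{Step 3: checking the assumptions.}
\emph{Conditioning.} The second term of \eqref{eq:form} has magnitude at most
\[
\theta\sum_{0<l<L}\|y_l\|_2^2+\frac\theta2\big(\|y_0\|_2^2+\|y_L\|_2^2\big).
\]
Keep the butterfly coordinates unstandardized. The full precision form is then \eqref{eq:form}, plus the sum of squares of the other coordinates, plus a perturbation that does not involve the levels $0<l<L$. The perturbation has boundedly many entries per row, each at most a universal multiple of $\sqrt\nu$. For small $\nu_0$, its spectral norm is at most $\theta/2$. The spectrum therefore lies in $[1-\theta,1+\theta]$, and $(1+\theta)/(1-\theta)=\kappa$.

\emph{Growth.} Consider a walk of length at most $r$ in the butterfly. Relative to its start, suppose it visits exactly the levels $-l_1,\dots,l_2$ and ends at level $z$. Put $l_1+l_2=r-j$, where $j\ge0$. The walk can alter only $r-j$ specified digits, and its length is at least $2(l_1+l_2)-|z|$. Hence
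\[
l_1+l_2-j\le|z|\le\max\{l_1,l_2\},\qquad\text{so}\qquad\min\{l_1,l_2\}\le j .
\]
For a given $j$, there are at most $2(j+1)$ choices of $(l_1,l_2)$ and at most $2(j+1)$ choices of $z$. A ball thus has at most $\sum_{j\ge0}4(j+1)^2b^{r-j}\le48b^r$ butterfly nodes. At most four further nodes hang from any butterfly node, and every other component has at most four nodes. So $g=240$ suffices. The maximum degree is at most $2b$.

\emph{Signal.} All variances in the butterfly are at least $1/2$. After standardization, each of its edges therefore has magnitude at least $\theta/4$ times the smallest nonzero $|Q_{ij}|$, which exceeds $\nu$ for small $\nu_0$. The only other edge in $O$ is the planted pair in task (i).

\emph{Distortion.} Marginally, $P_{h,3}$ is a child of $P_{h,1}$, and $P_{h,4}$ is a child of $P_{h,2}$, with coefficient $\eta^2$. In task (ii), the marginal law of $B$ has $R''=\eta^2(R+R')+\sqrt{1-2\eta^4}\,\zeta'$ with $\zeta'$ fresh. The vector $P=(P_{h,2})_{h\le J}$ is standard normal, and
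\begin{equation}\label{eq:cov}
\operatorname{Cov}(Z,P)=\eta\varrho\,au^\top,\qquad u_h=N^{-1/2}\mathbf 1\{h\le N\}.
\end{equation}
Consequently, off-diagonal entries of $\Omega^A$ and $\Omega^B$ can differ from those of $\Theta$ only at the following pairs.
\begin{itemize}
\item The nonadjacent pairs $(P_{h,1},P_{h,3})$ and $(P_{h,2},P_{h,4})$ have entries of magnitude $\eta^2/(1-\eta^4)\le\nu/4$.
\item In task (ii), the three nonadjacent pairs among $R,R',R''$ have entries of magnitude between $\eta^4$ and $\nu/4$.
\item The pairs within $(Z,P)$ other than the planted pair are nonadjacent. Their entries are $O(\varrho)=O(\sqrt x)$, by \eqref{eq:cov}.
\item On the planted pair, $\Omega^A$ equals $(\Gamma_m-\eta^2\varrho^2aa^\top)^{-1}$, the inverse of its conditional covariance given the rest of $A$.
\end{itemize}
In task (i), the distortion of the planted pair satisfies
\[
0\le\nu-\phi_m(\eta^2\varrho^2y)\le\nu-\delta-\tfrac12\eta^2\varrho^2y\le\nu-\delta-2x=\delta .
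\]
The other distortions are at most $\nu/4\le\delta$ for small $x$, so Assumption~\ref{a:weak} holds. The planted pair is an edge and the decoy is not.

In task (ii), the entry of the planted pair is $\eta^4\varrho^2/(1-2\eta^4\varrho^2)\in[x,Cx]$. The set $W$ consists of the path nodes and $Z_1,Z_2,R,R',R''$. For small $x$, each of these has an entry with magnitude in $[x,\nu-x]$, so Assumption~\ref{a:vis} holds. The set $\cS$ contains every unobserved edge. It involves the planted nodes but not the decoy nodes.

\paragraph{Step 4: indistinguishability.} Permute the labels of the $J$ pairs $(P_{h,2},P_{h,4})$ uniformly at random. Under hypothesis 0, do nothing more. Under hypothesis 1, also exchange the labels of the planted pair and the decoy. By Step 3, the target determines the hypothesis.

Let $\mathbb P_0,\mathbb P_1$ be the resulting mixture laws of the first block's sample. Let $\mathbb Q$ be its law when $Z$ is made independent of all other variables. This law is unchanged by the relabelings, since the planted pair and the decoy have the same covariance.

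Let $\xi$ be $a^\top\Gamma_m^{-1}Z$, standardized. The component of $Z$ uncorrelated with $\xi$ is independent of $(\xi,P)$. By \eqref{eq:cov}, $\operatorname{Cov}(P,\xi)=tu$, where
\[
t^2=\eta^2\varrho^2\,a^\top\Gamma_m^{-1}a\le\min\{\varrho^2,1/2\}.
\]
After relabeling, the support of $u$ is a uniform $N$-subset of $[J]$. Given $u$, Mehler's formula expresses the likelihood ratio of one observation as $\sum_{j\ge0}t^jH_j(\xi)H_j(u^\top P)$, where the $H_j$ are the orthonormal Hermite polynomials. Under $\mathbb Q$, the product of the ratios for $u$ and $u'$ therefore has mean $(1-t^2u^\top u')^{-1}$.

For independent $u$ and $u'$, the overlap $H=Nu^\top u'$ is hypergeometric. Its moment generating function is at most that of a $\mathrm{Binomial}(N,N/J)$ variable \citep[Theorem 4]{h63}. Using $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$, we obtain for $i=0,1$
\[
1+\chi^2(\mathbb P_i\|\mathbb Q)=\bE\,(1-t^2H/N)^{-n_1}
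\le\bE\,e^{2n_1t^2H/N}
\le\exp\Big(\frac{N^2}{J}\,e^{2n_1t^2/N}\Big).
\]
If $n_1\le cx^{-1-\beta}\log p$ with $c$ small, then \eqref{eq:scales} gives $2n_1t^2/N\le\frac14\log J$. Hence $\chi^2(\mathbb P_i\|\mathbb Q)\le\exp(J^{-1/4})-1$.

For small $x_0$, each $\mathbb P_i$ is thus within total variation distance $1/6$ of $\mathbb Q$. The second block is independent of the first and has the same law under every relabeling. Any test between the hypotheses therefore has average error at least $1/3$, and so does any estimator of the target.

\paragraph{Step 5: the case $\beta\le1$.} Omit the butterfly and the paths. Let $A$ consist of $2J-1$ twin pairs of correlation $m$ and one independent planted pair of correlation $m'$.

For task (i), take $m'=\mathsf m(\nu-\delta)$. Build the planted pair as in Step 2, with $m'$ in place of $m$, a fresh node $R\in B$, and $y\in[0,2\nu]$ solving $\phi_{m'}(y)=\nu$. It is then an edge of magnitude $\nu$, and all $2J$ pairs have distortion $\delta$.

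For task (ii), take a twin pair of correlation $m'=\mathsf m(x)$, and add to $B$ a child of one twin with coefficient $\eta$. The only distorted entries have magnitudes $x$ and $\eta\sqrt{m'}/(1-\eta^2m')\asymp\sqrt x$, and both lie in $[x,\nu-x]$.

In both cases, there are at most $6J+1<p$ nodes, and conditioning and growth follow as in Step 3. Under hypothesis 0, place the planted pair uniformly among the first $J$ positions. Under hypothesis 1, place it uniformly among the last $J$. The target again determines the hypothesis.

Let $\mathbb Q$ give all $2J$ pairs correlation $m$. Since $|m'-m|\le2x$, the likelihood ratio of one observation of the planted pair has second moment
\[
\prod_{\pm}\Big(1-\frac{(m'-m)^2}{(1\pm m)^2}\Big)^{-1/2}\le1+Cx^2
\]
under $\mathbb Q$. Ratios for different positions are independent under $\mathbb Q$. Thus $\chi^2(\mathbb P_i\|\mathbb Q)\le(1+Cx^2)^{n_1}/J\le J^{-1/2}$ when $n_1\le cx^{-2}\log p$. We conclude as in Step 4. \qed

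\subsection{Proof of Theorem \ref{thm:general}}

We adapt the fixed-point argument of \citet{ravikumar}, controlling two norms at once so that no degree enters. By the entrywise bound for rank correlations \citep[Lemma 1, applied to each block]{chang}, $\|(\h\Sigma-\Sigma)_O\|_\infty\le\mu$ with the stated probability. On this event, $\Xi=\check\Sigma_O-\Sigma_O$ satisfies $|\Xi_{ij}|\le\min\{|\Sigma_{ij}|,2\mu\}$. The sample size ensures $2\mu\le t$ and $4\kappa_O\mu<\varepsilon$.

Put $r=1/(4\kappa_O^4)$, so that $\row\Xi\le r/(2\kappa_O)$ by \eqref{eq:t}. Let $\mathcal B$ be the set of symmetric $\Delta$ supported in $O$ with $\|\Delta\|_\infty\le4\kappa_O\mu$ and $\row\Delta\le r$. For $\Delta\in\mathcal B$, we have $\row{\til\Sigma\Delta}\le1/2$. Hence $\til\Theta+\Delta\succ0$ and $\row{(\til\Theta+\Delta)^{-1}}\le2\kappa_O$. Write
\[
(\til\Theta+\Delta)^{-1}=\til\Sigma-\til\Sigma\Delta\til\Sigma+\Psi(\Delta),\qquad
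\Psi(\Delta)=\til\Sigma\Delta\til\Sigma\Delta(\til\Theta+\Delta)^{-1}.
\]
In either of our two norms, $\|\Psi(\Delta)\|\le2\kappa_O^3r\|\Delta\|=\|\Delta\|/(2\kappa_O)$. The continuous map $\Delta\mapsto\cL^{-1}(\Psi(\Delta)_O-\Xi)$ therefore sends $\mathcal B$ into itself.

Brouwer's theorem gives a fixed point $\Delta$, for which $((\til\Theta+\Delta)^{-1})_O=\check\Sigma_O$. So $\til\Theta+\Delta$ is the maximizer in Algorithm 2. Since $\|\Delta\|_\infty<\varepsilon$, thresholding at $\nu/2$ recovers $E_O$.

For the last assertion, apply \eqref{eq:cheb} below to $D\Theta D$. Column $i$ of $\Sigma=D(D\Theta D)^{-1}D$ is then within Euclidean distance $2\kappa q^l$ of a vector supported at graph distance less than $l$ from $i$. By Cauchy--Schwarz, its entries at distance $l$ have absolute sum at most $2\kappa\sqrt g\,(q\sqrt b)^l$. For every $L$, the left side of \eqref{eq:t} is thus at most
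\[
gb^Lt+2\kappa\sqrt g\sum_{l>L}(q\sqrt b)^l .
\]
As $q\sqrt b<1$, we can choose $L$ large and then $t$ small. \qed

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $\Theta^\circ=D\Theta D$. Its inverse has spectrum in $[1/\kappa,1]$ and diagonal entries $D_{ii}^{-2}$. Hence $1\le D_{ii}^2\le\kappa$, and $\Sigma=D(\Theta^\circ)^{-1}D$ has spectrum in $[1/\kappa,\kappa]$.

With $T_L$ the Chebyshev polynomial of degree $L$, put
\[
\pi_L(y)=\frac1y\left(1-\frac{T_L\big(\frac{\kappa+1-2y}{\kappa-1}\big)}{T_L\big(\frac{\kappa+1}{\kappa-1}\big)}\right).
\]
This is a polynomial of degree $L-1$, or zero when $L=0$. Since $T_L(\frac{\kappa+1}{\kappa-1})=(q^L+q^{-L})/2$,
\begin{equation}\label{eq:cheb}
|y^{-1}-\pi_L(y)|\le2q^L\qquad(1\le y\le\kappa).
\end{equation}
In the Schur complement formula
\[
\Omega^A=D_{A,A}^{-1}\Big(\Theta^\circ_{A,A}-\Theta^\circ_{A,A^c}(\Theta^\circ_{A^c,A^c})^{-1}\Theta^\circ_{A^c,A}\Big)D_{A,A}^{-1},
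\]
replace the inner inverse by $\pi_L(\Theta^\circ_{A^c,A^c})$. This changes the matrix by at most $2\kappa^2q^L$ in spectral norm. Column $i$ of the new matrix is supported within graph distance $L+1$ of $i$. Therefore
\[
\cR_A(\lambda)\le4\kappa^5q^{2L}+gb^{L+1}\lambda^2 .
\]
Take the smallest $L\ge0$ with $q^{2L}\le\lambda^{2/(1+\beta)}$. Since $b=q^{-2\beta}$, we have $b^{L-1}\le\lambda^{-2\beta/(1+\beta)}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
We first recall why Gaussian sign vectors are sub-Gaussian, a fact due to \citet{rocket}. Write $Z\sim\mathcal N(0,\Sigma)$ as $Y+\kappa^{-1/2}\zeta$, where $Y\sim\mathcal N(0,\Sigma-I/\kappa)$ and $\zeta$ is an independent standard normal vector. Given $Y$, the signs of the $Z_j$ are independent. Hoeffding's lemma gives
\[
\bE\big[e^{u^\top\operatorname{sign}Z}\mid Y\big]\le\exp\Big(\tfrac12\|u\|_2^2+\sum_ju_j\big(2\Phi(\sqrt\kappa\,Y_j)-1\big)\Big),
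\]
where $\Phi$ is the standard normal distribution function. The last sum is a centered, $\kappa\|u\|_2$-Lipschitz function of a standard normal vector. Gaussian concentration yields
\begin{equation}\label{eq:subg}
\bE\,e^{u^\top\operatorname{sign}Z}\le e^{(1+\kappa^2)\|u\|_2^2/2}.
\end{equation}

Ranks are unchanged by the $f_j$, so we may use the latent Gaussian observations $Z^1,\dots,Z^n$. Let $\xi^{ab}=\operatorname{sign}(Z^a-Z^b)$, which has the law of $\operatorname{sign}Z$. For Kendall's tau, let $\h H=\h\tau$, the U-statistic with kernel $\xi^{12}(\xi^{12})^\top$, and let $\varphi(y)=\sin(\pi y/2)$. For Spearman's rho, let $\h H$ be the U-statistic with kernel $3\xi^{12}(\xi^{13})^\top$, and let $\varphi(y)=2\sin(\pi y/6)$. In the second case, $\h\rho=((n-2)\h H+3\h\tau)/(n+1)$ \citep{h48}. In both cases, entrywise,
\[
\Sigma=\varphi(\bE\h H),\qquad\h\Sigma=\varphi(\h H)+O(1/n),
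\]
where the first identity is the classical arcsine formula \citep[see][]{skeptic}.

Define $G=\varphi'(\bE\h H)\circ(\h H-\bE\h H)$, where $\circ$ is the entrywise product, and let $F=\h\Sigma-\Sigma-G$. Taylor's theorem gives $\|F\|_\infty\le C(\|\h H-\bE\h H\|_\infty^2+1/n)$. Hoeffding's inequality for bounded U-statistics and a union bound prove the assertion about $F$.

Next, $u^\top Gv=\langle B,\h H-\bE\h H\rangle$ with $B=\varphi'(\bE\h H)\circ uv^\top$. The entries of $\varphi'(\bE\h H)$ are $c_\varphi(1-\alpha\Sigma_{ij}^2)^{1/2}$, where $(c_\varphi,\alpha)$ is $(\pi/2,1)$ or $(\pi/3,1/4)$. Following \citet{wegkamp}, expand $\sqrt{1-y}=1-\sum_{l\ge1}c_ly^l$, with $c_l\ge0$ and $\sum_lc_l=1$. By the Schur product theorem,
\[
\varphi'(\bE\h H)=c_\varphi(\mathbf 1\mathbf 1^\top-\Pi),\qquad\Pi\succeq0,\quad\Pi_{jj}\le1 .
\]
The nuclear norm of $\Pi\circ uv^\top$ is at most $\|\operatorname{diag}(u)\Pi^{1/2}\|_F\,\|\operatorname{diag}(v)\Pi^{1/2}\|_F\le\|u\|_2\|v\|_2$. So $B$ has nuclear norm at most $\pi\|u\|_2\|v\|_2$.

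A product of two sub-Gaussian variables is sub-exponential, whether or not they are independent. By \eqref{eq:subg} and the singular value decomposition of $B$, the kernel of $\langle B,\h H\rangle$ thus has sub-exponential norm at most $C\|u\|_2\|v\|_2$.

Finally, a U-statistic of order at most three is an average, over permutations of the sample, of means of $\lfloor n/3\rfloor$ independent copies of its kernel \citep{h63}. By Jensen's inequality, its centered moment generating function is at most that of one such mean. Bernstein's bound for sub-exponential variables now gives the stated tail.
\end{proof}

\end{document}
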